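\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bx}{\bar{x}}
\newcommand{\bs}{\bar{\sigma}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf Large-Scale Convex Quadratic Minimization with Many Spherical
Constraints in Nearly Linear Smoothed Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

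\begin{document}
\maketitle

\begin{abstract}
This paper shows that, after a random perturbation of the linear term, every convex
quadratic function can be minimized over a box, or over a product of balls of bounded
dimension, to high accuracy in time nearly linear in the size of the data. The Hessian
is not perturbed. It may be singular and may have any sparsity pattern. The main
difficulty is that the smallest eigenvalue of the canonical dual matrix can still tend
to zero as the number of constraints grows. We prove that this matrix nevertheless
dominates a diagonal matrix whose reciprocal entries have polylogarithmic expectations.
Consequently, for a perturbation of size $\alpha$ with polynomial tails, greedy
coordinate descent closes the duality gap to $\ve$ in
$N\,\mathrm{poly}(1/\alpha,\log(N/\ve))$ expected operations, where $N$ is the size of
the data. For Gaussian noise of any fixed size it needs $N^{1+o(1)}\log(1/\ve)$
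operations with probability $1-o(1)$. We also find the Gaussian noise level at which the
diagonal bound breaks down.

\medskip\noindent
{\bf Keywords:} quadratic minimization; spherical constraints; canonical duality;
perturbation method; smoothed analysis; coordinate descent

\smallskip\noindent
{\bf AMS Subject Classification:} 90C20; 90C25; 90C46; 68Q25
\end{abstract}

\section{Introduction}\label{se:intro}

The subject of this paper is the problem
\[
(\calP)\qquad \min\ P(x)=x^TQx-2f^Tx\qquad \text{s.t. } x\in\calX ,
\]
in which $x=(x_1,\dots,x_m)\in\R^n$ consists of $m\ge2$ blocks $x_i\in\R^{d_i}$,
$d_i\le d$, and
\[
\calX=\{x\in\R^n \mid \|x_i\|\le1,\ i=1,\dots,m\}.
\]
Norms are Euclidean or spectral. We assume that $Q$ is symmetric and
$0\preceq Q\preceq I$, where the upper bound only fixes the scale. The block size $d$
is regarded as a constant, and $O_d(\cdot)$ hides factors that depend on $d$ alone. Let
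$c_i$ be one plus the number of nonzero blocks $Q_{ji}$ in block column $i$. The size of
the data is $N=\sum_ic_i$.

For $d=1$, $(\calP)$ is convex box-constrained quadratic programming. Larger blocks occur
in plastic limit analysis. In plane stress, the von Mises condition confines the stress
in each finite element to an ellipsoid, and a quadratic penalty on the equilibrium
equations leads to $(\calP)$; see \cite{Gao88} for methods of this kind. The matrix $Q$
is then highly singular, since its kernel contains all self-equilibrated stress fields.

Chen and Gao \cite{ChenGao} start from this application and treat a single ball, that is,
the trust region subproblem, for which $Q$ may also be indefinite. The obstacle there is
the hard case \cite{MS83}: the matrix $Q+\sigma I$ is singular at the optimal multiplier.
Their remedy is to perturb $f$. This makes the matrix positive definite, after which
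matrix-vector products suffice. Carmon and Duchi \cite{CD18} analyze a random perturbation
of $f$ for the same purpose. It is natural to ask whether the remedy survives when there
is one ball for each element, and whether its cost then stays proportional to the size of
the problem.

Without a perturbation, $(\calP)$ includes the solution of arbitrary positive definite
linear systems. Coordinate descent on a box converges linearly \cite{LT92}, but at a rate
that depends on the instance and can be arbitrarily poor. The refined rates for its greedy
version \cite{Nutini,KKSJ} also involve a condition measure. A generic linear term gives
quadratic growth \cite{BDL}, with an unspecified constant. Quantitative statements belong
to smoothed analysis \cite{ST04}. Polynomial bounds are known for interior point methods
in linear programming \cite{DST}, for gradient methods in matrix games \cite{AS24} and, in
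an average-case model, for a primal-dual method in linear programming \cite{Xiong}. In
these works the matrix is random and the number of iterations grows like a power of the
dimension. The analyses in \cite{MT16,CC26} use perturbations that give the objective a
finite condition number. We know of no earlier bound, worst-case or smoothed, that is
nearly linear in $N$ and polylogarithmic in the accuracy for an arbitrary fixed
$Q\succeq0$.

Our aim is to prove such a bound. Replace $f$ by a random vector $p$, and let $\bs_i$ be
the optimal multipliers. We show that, outside an event of small probability,
\begin{equation}\label{eq:intro}
Q+\Diag(\bs_iI)\succeq\Diag(\gamma_i^{-1}I),\qquad \E\gamma_i\le K\quad(i=1,\dots,m).
\end{equation}
For a perturbation of size $\alpha$ with polynomial tails, $K$ is polynomial in $1/\alpha$
and $\log m$. For Gaussian noise of fixed size, $K=m^{o(1)}$. Thus individual blocks may be
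badly conditioned, but they cannot combine into a badly conditioned direction that is
spread over the whole system. A greedy method spends its work on the bad blocks, and its
total cost is $KN$ up to logarithmic factors. As always in smoothed analysis, it is the
perturbed problem that is solved to high accuracy.

Section \ref{se:dual} sets up the dual problem. Section \ref{se:dilute} proves a
conditioning result for random sets of columns, from which \eqref{eq:intro} is derived in
Section \ref{se:pert}. The algorithm and its running time are given in Section
\ref{se:alg}. The examples in Section \ref{se:ex} show the limits of the results, and
Section \ref{se:concl} concludes.

\section{Canonical dual problem}\label{se:dual}

For $p\in\R^n$, the perturbed problem is
\[
(\calP_\alpha)\qquad \min\ P_\alpha(x)=x^TQx-2p^Tx\qquad\text{s.t. }x\in\calX .
\]
For $\sigma\in\R^m_+$ put $G(\sigma)=Q+\Diag(\sigma_iI_{d_i})$. The canonical dual
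function, which here is the Lagrangian dual function, is
\[
P^d_\alpha(\sigma)=\inf_{x\in\R^n}\Big\{P_\alpha(x)+\sum_i\sigma_i(\|x_i\|^2-1)\Big\}.
\]
It equals $-p^TG(\sigma)^{-1}p-\sum_i\sigma_i$ when $G(\sigma)\succ0$. The following facts
are standard.

\begin{proposition}[\textbf{Complementary-Dual Identity}]\label{pr:dual}
A point $\bx\in\calX$ solves $(\calP_\alpha)$ if and only if there is $\bs\in\R^m_+$ with
\begin{equation}\label{eq:kkt}
G(\bs)\bx=p,\qquad \bs_i(1-\|\bx_i\|)=0\quad(i=1,\dots,m).
\end{equation}
In that case $\bs$ is determined by $\bx$, $P^d_\alpha(\bs)=P_\alpha(\bx)$, and for every
$x\in\R^n$
\begin{equation}\label{eq:identity}
P_\alpha(x)-P_\alpha(\bx)=(x-\bx)^TG(\bs)(x-\bx)+\sum_i\bs_i(1-\|x_i\|^2).
\end{equation}
\end{proposition}

\begin{proof}
The conditions \eqref{eq:kkt} are the KKT conditions of a convex problem with a strictly
feasible point. They give $\bs_i=\|(p-Q\bx)_i\|$. Expanding the Lagrangian about its
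stationary point $\bx$ gives the other claims.
\end{proof}

By \eqref{eq:identity}, a lower bound on the single matrix $G(\bs)$ controls the growth of
$P_\alpha$ on all of $\calX$. We call block $i$ \emph{free} if $\|\bx_i\|<1$.

\section{Conditioning of dilute column sets}\label{se:dilute}

This section concerns random sets of columns whose probabilities are bounded by small
multiples of their Gram determinants. Such weights are familiar from volume sampling
\cite{DR10}, but we shall have only a one-sided inequality. We begin with a tail bound. It
combines the matrix Chernoff inequality with a standard domination argument
(cf.\ \cite{GK97}).

\begin{lemma}\label{le:chernoff}
Let $\calA$ be a random subset of a finite set such that
\begin{equation}\label{eq:insert}
\Prob(\calA=J\cup\{j\})\le\pi_j\,\Prob(\calA=J)\qquad\text{for all $J$ and all $j\notin J$}.
\end{equation}
Let $X_j$ be fixed $M\times M$ matrices with $0\preceq X_j\preceq rI$, and let $s>0$
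satisfy $\|\sum_j\pi_jX_j\|\le s/6$. Then
$\Prob(\|\sum_{j\in\calA}X_j\|\ge s)\le M2^{-s/r}$.
\end{lemma}

\begin{proof}
Given the status of all other elements, $j$ belongs to $\calA$ with probability at most
$\pi_j$. Revealing the elements one at a time, we can therefore couple $\calA$ inside a set
that contains each $j$ independently with probability $\min\{1,\pi_j\}$. For a sum $X$ of
independent positive semidefinite matrices of norm at most $r$, and $s\ge e\|\E X\|$, one has
$\Prob(\|X\|\ge s)\le M(e\|\E X\|/s)^{s/r}$ \cite[Section 5]{Tropp12}. Finally, $e/6<1/2$.
\end{proof}

Let $\calE$ be a nonempty finite set. For $e\in\calE$ let $A_e$ be a matrix with $M$ rows
and at most $d$ columns, and suppose that
\begin{equation}\label{eq:frame}
\|A_e\|^2\le2,\qquad \sum_{e\in\calE}A_eA_e^T\preceq bI .
\end{equation}
For $B\subseteq\calE$, let $A_B$ be the concatenation of the $A_e$, $e\in B$. Given
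$\kappa>0$, put
\[
\Gamma_B=A_B^TA_B,\qquad \pi(B)=\kappa^{|B|}\det\Gamma_B .
\]

\begin{proposition}[\textbf{Diagonal Bound for Dilute Sets}]\label{pr:dilute}
Let $\calT$ be a random subset of $\calE$ such that
\begin{equation}\label{eq:dilute}
\Prob(\calT=R\cup B)\le\pi(B)\,\Prob(\calT=R)\qquad\text{for all disjoint }R,B\subseteq\calE .
\end{equation}
Let $\eta\in(0,1)$ and an integer $\ell$ satisfy
\[
2^\ell\ge\frac{M+|\calE|+1}{\eta},\qquad 2^{d-1}\kappa b\le\mu:=\frac1{2^{11}d\,\ell^5}.
\]
Then there are random variables $h_e\ge0$ with $\E h_e\le d2^d\kappa$ such that, with
probability at least $1-25\eta$, we have $h_e>0$ for all $e\in\calT$ and
\begin{equation}\label{eq:dilutebound}
\sum_{e\in\calT}\frac{\|w_e\|^2}{h_e}\le2\ell\,\Big\|\sum_{e\in\calT}A_ew_e\Big\|^2
\qquad\text{for all vectors }(w_e)_{e\in\calT}.
\end{equation}
\end{proposition}

\begin{proof}
We split $\calT$ into small clusters whose column spaces are nearly orthogonal. Note that
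$\ell\ge2$. Call $B$ \emph{nonsingular} if $\det\Gamma_B>0$. By \eqref{eq:dilute} with
$R=\emptyset$, the set $\calT$ and all its subsets are almost surely nonsingular. Summing
\eqref{eq:dilute} over $R$ gives $\Prob(B\subseteq\calT)\le\pi(B)$.

For nonsingular $B$, let the columns of $Y_B$ be an orthonormal basis of the range of $A_B$,
and let $\Pi_B=Y_BY_B^T$. Let $h_e(B)$ be the trace of the diagonal block of $\Gamma_B^{-1}$
that belongs to $e$, with $h_e(B)=0$ for $e\notin B$. Two disjoint nonsingular sets are
\emph{linked} if
\[
\tr(\Pi_B\Pi_{B'})\ge\theta:=\frac1{2^8\ell^3}.
\]
A \emph{cluster} is a nonsingular singleton or, recursively, a nonsingular union of two
linked clusters. The proof has four parts.

\medskip
1) \emph{The total weight of the clusters.}
Let $B,B'$ be disjoint with nonsingular union, and put $\chi=\|Y_B^TY_{B'}\|<1$. The Gram
matrix of $[Y_B\ Y_{B'}]$ has smallest eigenvalue $1-\chi$, and its determinant is at most
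$1-\chi^2\le2(1-\chi)$. Hence
\[
\pi(B\cup B')\le2(1-\chi)\pi(B)\pi(B'),\qquad
\Pi_{B\cup B'}\preceq\frac{\Pi_B+\Pi_{B'}}{1-\chi},\qquad
\Gamma_{B\cup B'}^{-1}\preceq\frac{\Gamma_B^{-1}\oplus\Gamma_{B'}^{-1}}{1-\chi}.
\]
The factor $1-\chi$, which may be arbitrarily small, cancels in the products:
\begin{equation}\label{eq:cancel}
\begin{aligned}
\pi(B\cup B')\,\Pi_{B\cup B'}&\preceq2\pi(B)\pi(B')\,(\Pi_B+\Pi_{B'}),\\
\pi(B\cup B')\,h_e(B\cup B')&\le2\pi(B)\pi(B')\,(h_e(B)+h_e(B')).
\end{aligned}
\end{equation}
Fix $e$. With sums running over clusters, define
\[
U_k=\Big\|\sum_{|B|=k}\pi(B)\Pi_B\Big\|,\qquad V_k=\sum_{|B|=k}\pi(B)h_e(B).
\]
For a singleton $B$, the matrix $\Gamma_B$ has at most $d$ eigenvalues, each at most $2$.
So $\det(\Gamma_B)\Pi_B\preceq2^{d-1}A_BA_B^T$ and
$\det(\Gamma_B)\tr\Gamma_B^{-1}\le d2^{d-1}$. This gives $U_1\le\mu$ and
$V_1\le d2^{d-1}\kappa$.

The clusters $B'$ of size $k-j$ that are linked to a given cluster $B$ of size $j$ have total
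weight at most
\[
\theta^{-1}\sum_{|B'|=k-j}\pi(B')\tr(\Pi_B\Pi_{B'})\le\theta^{-1}dj\,U_{k-j}.
\]
Summing \eqref{eq:cancel} over unordered linked pairs, we obtain
\[
U_k\le\frac{2d}\theta\sum_{j=1}^{k-1}jU_jU_{k-j},\qquad
V_k\le\frac{2d}\theta\sum_{j=1}^{k-1}jV_jU_{k-j}.
\]
For $k\le2\ell$ we have $2dk^2\mu/\theta\le1$. Induction therefore yields
$U_k\le2^{1-k}\mu$ and $V_k\le2^{1-k}d2^{d-1}\kappa$ for these $k$. In particular,
\begin{equation}\label{eq:total}
\sum_{|B|\le\ell}\pi(B)\Pi_B\preceq2\mu I,\qquad
\sum_{|B|\le\ell}\pi(B)h_e(B)\le d2^d\kappa .
\end{equation}

\medskip
2) \emph{The partition.}
Fix a total order on the unordered pairs of subsets of $\calE$. Start with the partition of
$\calT$ into singletons, and merge the first linked pair of parts as long as there is one.
The final parts are clusters, and no two of them are linked. Let $\calF$ be the family of
final parts with at most $\ell$ elements. If a larger part ever appears, the first such part
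has at most $2\ell$ elements. Since $\tr\Pi_B\ge1$,
\begin{equation}\label{eq:big}
\Prob(\calF\text{ does not cover }\calT)\le\sum_{\ell<k\le2\ell}MU_k\le2M\mu2^{-\ell}\le\eta .
\end{equation}

Deleting a final part $B$ from $\calT$ leaves the other final parts unchanged. Indeed, every
merge joins two parts inside $B$ or two parts outside $B$. A merge of the second kind joins
the first linked pair among the parts outside $B$, so these merges form the run of the
procedure on $\calT\setminus B$. Now sum \eqref{eq:dilute} over the values of $\calT$ that
produce a given family containing $B$. The result is that $\calF$, as a random set of
clusters, satisfies \eqref{eq:insert} with the weights $\pi(B)$.

\medskip
3) \emph{Near orthogonality.}
Let $Y$ be the concatenation of the $Y_B$, $B\in\calF$, and put $L=Y^TY-I$. We bound $L$ by
decoupling, as in \cite{BT87,Tropp08}. Paint the members of $\calF$ red or blue by
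independent fair coins. The blue family satisfies \eqref{eq:insert} with the weights
$\pi(B)$, and so does the red family conditionally on the blue one. Put
$H=\sum_{B\text{ blue}}\Pi_B$. We apply Lemma \ref{le:chernoff} three times. In each case
the condition on the mean follows from \eqref{eq:total} and $\ell\ge2$.

\begin{itemize}
\item[(i)] For the matrices $\Pi_B$, take $r=1$ and $s=\ell$. Then $\|H\|\le\ell$, except
with probability $M2^{-\ell}\le\eta$.

\item[(ii)] For a fixed cluster $B$ with $|B|\le\ell$, take the numbers
$\min\{\theta,\tr(\Pi_B\Pi_{B'})\}$. Their $\pi(B')$-weighted sum is at most $2\mu d\ell$.
With $r=\theta$ and $s=\theta\ell^2$ we get
\[
\sum_{B'\text{ blue}}\min\{\theta,\tr(\Pi_B\Pi_{B'})\}\le\frac1{256\ell},
\]
except with probability $2^{-\ell^2}$. There are at most
$(|\calE|+1)^\ell\le\eta2^{\ell^2}$ such clusters $B$. So the bound holds for all of them,
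except with probability $\eta$.

\item[(iii)] Condition on a blue family for which (i) and (ii) hold. A red cluster $B$ is
linked to no blue one, so $\tr(\Pi_BH)\le1/(256\ell)$. On the clusters that satisfy this
inequality take $X_B=H^{1/2}\Pi_BH^{1/2}$. Their weighted sum has norm at most $2\mu\ell$.
With $r=1/(256\ell)$ and $s=1/256$ we get $\|\sum_{B\text{ red}}X_B\|<1/256$, except with
probability $M2^{-\ell}\le\eta$.
\end{itemize}

Let $L'$ be obtained from $L$ by keeping the blocks in red rows and blue columns and setting
the others to zero. Then $\|L'\|^2=\|\sum_{B\text{ red}}X_B\|$, so
$\Prob(\|L'\|\ge1/16)\le3\eta$. The diagonal blocks of $L$ vanish, and therefore
$\E[L'\mid\calF]=L/4$. Together with $\|L'\|\le\|L\|$, this gives
$\Prob(\|L'\|\ge\|L\|/8\mid\calF)\ge1/8$. Consequently
\begin{equation}\label{eq:orth}
\Prob(\|L\|\ge1/2)\le24\eta .
\end{equation}

\medskip
4) \emph{Conclusion.}
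Put $h_e=\sum_{B\in\calF}h_e(B)$. Then $\E h_e\le d2^d\kappa$ by \eqref{eq:total}. Outside
the events in \eqref{eq:big} and \eqref{eq:orth}, we have $h_e>0$ on $\calT$ and
$\Gamma_\calT\succeq\frac12\bigoplus_{B\in\calF}\Gamma_B$. A positive semidefinite matrix
with at most $\ell$ diagonal blocks is bounded by $\ell$ times its block diagonal part. Thus
$\Gamma_B^{-1}\preceq\ell\Diag(h_eI)_{e\in B}$ for $B\in\calF$, and
\eqref{eq:dilutebound} follows.
\end{proof}

\section{Perturbation method}\label{se:pert}

We need only one property of the perturbation.

\begin{definition}\label{de:reg}
Let $C\ge1$. A random vector $p\in\R^n$ is \emph{$C$-regular} if it has a density $\varrho$
such that
\[
\varrho(y)\le C\varrho(y+Qu+v)
\]
for all $y\in\R^n$ and all $u,v$ that vanish outside one common block and satisfy
$\|u\|\le2$, $\|v\|\le3$.
\end{definition}

\begin{lemma}\label{le:noise}
Let $f\in\R^n$ be arbitrary and $0<\alpha\le1$.
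\begin{itemize}
\item[(a)] Let $p=f+\xi+Q\xi'$, where the blocks $\xi_i,\xi_i'$ are independent, with
densities proportional to $(\alpha+\|y\|)^{-d_i-3}$. Then $p$ is $C$-regular with
$C=(4/\alpha)^{2d+6}$.
\item[(b)] Let $p$ be Gaussian with mean $f$ and covariance $\alpha^2I$, and let
$\delta\in(0,1)$. Then $p$ is within total variation distance $\delta$ of a $C$-regular
vector with $C=\exp\big(10\alpha^{-1}\sqrt{2d\ln(2n/\delta)}\big)$.
\end{itemize}
\end{lemma}

In (a) we have $\E\|p-f\|^2\le d(d+1)\alpha^2m$, so the perturbation has size $O_d(\alpha)$
per block. Up to a translation of $x$, the term $Q\xi'$ amounts to moving the centers of the
balls.

\begin{proof}
(a) If $\rho$ is the density of $\xi$, then
$\varrho(y+Qu+v)=\int\rho(y-f-Qs+v)\,\rho(s+u)\,ds$. The shifts by $v$ and $u$ change the
integrand by a factor of at most $(1+3/\alpha)^{d+3}(1+2/\alpha)^{d+3}$.

(b) Since $Q^2\preceq I$, we can write $p=f'+\frac\alpha2(\xi+Q\xi')$, where $\xi,\xi'$ are
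standard Gaussian, $f'$ is Gaussian, and the three are independent. Put
$\omega=\sqrt{2\ln(2n/\delta)}\ge1$. Let $\psi(t)=t^2/2$ for $|t|\le\omega$, and
$\psi(t)=\omega|t|-\omega^2/2$ otherwise. Replace each of the $2n$ coordinates of $\xi,\xi'$
by a variable with density proportional to $\exp(-\psi)$. The function
$\exp(-\psi)/\sqrt{2\pi}$ dominates the Gaussian density, and its excess mass is at most
$\exp(-\omega^2/2)=\delta/(2n)$. So the law of $p$ changes by at most $\delta$. The function
$\psi$ is $\omega$-Lipschitz, and the shifts $2u/\alpha$ and $2v/\alpha$ have total
$1$-norm at most $10\sqrt d/\alpha$. Hence the argument of (a) applies for each value of
$f'$, and we average over $f'$.
\end{proof}

The next theorem is the main result. It gives, for many constraints and in quantitative
form, the conclusion that the existence condition of \cite{ChenGao} gives for one.

\begin{theorem}[\textbf{Diagonal Bound for the Dual Matrix}]\label{th:main}
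Let $0\preceq Q\preceq I$, let $p$ be $C$-regular, and let $\delta\in(0,1)$. Then
$(\bx,\bs)$ is almost surely unique, and there are random variables
$\gamma_1,\dots,\gamma_m\ge1$ with
\[
\E\gamma_i\le K=O_d\big(C^3\log^{18}(mC/\delta)\big)\qquad(i=1,\dots,m)
\]
such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
G(\bs)\succeq\Diag(\gamma_i^{-1}I_{d_i}).
\end{equation}
\end{theorem}

The $\gamma_i$ depend on $p$ and on an auxiliary random partition, and they are used only in
the analysis. The proof requires two lemmas. The first takes the solution as the variable of
integration, a device also used in \cite{ST03}. The map involved is Robinson's normal map
\cite{Rob92}. A related link between optimal bases and determinants appears in \cite{GBV17}.

For $z\in\R^n$ put
\[
x_i(z)=\frac{z_i}{\max\{1,\|z_i\|\}},\qquad \sigma_i(z)=\max\{\|z_i\|-1,0\}.
\]
This identifies $\R^n$ with the set of complementary pairs $(x,\sigma)\in\calX\times\R^m_+$,
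the inverse being $z_i=(1+\sigma_i)x_i$. Let $\calV_i=\R^{d_i}$ if $\|z_i\|<1$, and
$\calV_i=x_i^\perp$ otherwise. Let $J(z)$ be the determinant of the compression of
$G(\sigma(z))$ to $\calV=\bigoplus_i\calV_i$; an empty determinant equals $1$. Let $\nu_i$ be
the measure on $\R^{d_i}$ that is Lebesgue measure inside the unit ball and, outside it, is
$d\sigma_i$ times surface measure in $x_i$. For $d_i=1$, surface measure means counting
measure on $\{\pm1\}$.

\begin{lemma}\label{le:density}
If $p$ has a density $\varrho$, then $(\bx,\bs)$ is almost surely unique. The corresponding
point $\bar z$ has density $\varrho(\Phi(z))J(z)$ with respect to $\prod_i\nu_i$, where
$\Phi(z)=G(\sigma(z))x(z)$. In particular, almost surely each block is free or has $\bs_i>0$.
\end{lemma}

\begin{proof}
The map $\Phi(z)=Qx(z)+z-x(z)$ is Lipschitz, and $\Phi(z)-z$ is bounded. By \eqref{eq:kkt},
the fiber $\Phi^{-1}(p)$ is in bijection with the nonempty convex set of minimizers. So it
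has one point or infinitely many. The area formula \cite{EG92} states that
\[
\int\phi(z)\,|\det D\Phi(z)|\,dz=\int\sum_{z\in\Phi^{-1}(p)}\phi(z)\,dp
\]
for measurable $\phi\ge0$. When $\phi$ is the indicator of the preimage of a bounded set, the
left side is finite. Hence almost every fiber is a single point, and $\bar z$ has Lebesgue
density $\varrho(\Phi(z))|\det D\Phi(z)|$.

Suppose that $\|z_i\|\ne1$ for all $i$. The derivative $Dx$ vanishes on $\calV^\perp$ and
equals $(1+\sigma_i)^{-1}I$ on $\calV_i$. Thus $D\Phi$ is the identity on $\calV^\perp$ and
equals $G(\sigma)Dx$ on $\calV$. This gives
$\det D\Phi=J(z)\prod_i(1+\sigma_i)^{1-d_i}$. Polar coordinates give
$dz_i=(1+\sigma_i)^{d_i-1}d\nu_i$, which completes the proof.
\end{proof}

Let $E_i:\R^{d_i}\to\R^n$ be the inclusion of block $i$. For a set $F$ of blocks, let $Z_F$
be the orthogonal projector onto the orthogonal complement of the columns of $Q^{1/2}E_i$,
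$i\in F$. Then $S^F=Q^{1/2}Z_FQ^{1/2}$ is the Schur complement of $Q$ with respect to $F$.
The second lemma compares free or weakly active blocks with strongly active ones.

\begin{lemma}\label{le:compare}
Let $p$ be $C$-regular. Let $F,B_0,B_1$ be disjoint sets of blocks, and let $B=B_0\cup B_1$.
Put $t_i=0$ for $i\in B_0$. For $i\in B_1$, let $t_i\in(0,1]$ and let $I_i\subseteq(0,t_i]$
be an interval. Let $\Omega$ be an event, determined by $(\bar z_j)_{j\notin B}$, on which
all blocks of $F$ are free. Then
\begin{multline*}
\Prob\big(\Omega;\ \text{all }i\in B_0\text{ are free};\ \bs_i\in I_i\text{ for }i\in B_1\big)\\
\le C^{|B|}\det\big(S^F_{BB}+\Diag(t_iI)\big)\prod_{i\in B_1}\frac{|I_i|}{t_i}\cdot
\Prob\big(\Omega;\ \bs_i\in[1,2]\text{ for }i\in B\big).
\end{multline*}
\end{lemma}

\begin{proof}
Let $z$ belong to the event on the left and $z'$ to the event on the right, with $z_j=z_j'$
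for $j\notin B$. We compare the densities of Lemma \ref{le:density} at these two points.

First, $\Phi(z')-\Phi(z)=\sum_{i\in B}(QE_iu_i+E_iv_i)$, where $u_i=x_i'-x_i$ and
$v_i=\sigma_i'x_i'-\sigma_ix_i$. Since $\|u_i\|\le2$ and $\|v_i\|\le3$, we have
$\varrho(\Phi(z))\le C^{|B|}\varrho(\Phi(z'))$.

Next, $J(z)$ is the Gram determinant of the vectors
$(Q^{1/2}E_iy,\sqrt{\sigma_i}E_iy)\in\R^{2n}$, where $y$ runs through an orthonormal basis
of each $\calV_i$. Let $J_0$ be the Gram determinant of the vectors with $i\notin B$. It is
the same for $z$ and $z'$. The whole determinant is $J_0$ times the Gram determinant of the
vectors with $i\in B$, taken after projection off the span of the others.

For $z'$, the second components of the vectors with $i\in B$ are mutually orthogonal, have
length at least $1$, and are not affected by the projection. Hence $J(z')\ge J_0$. For $z$,
we enlarge the Gram matrix by projecting only off the vectors of the free blocks in $F$, and
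by raising $\sigma_i$ to $t_i$. Hence $J(z)$ is at most $J_0$ times the determinant of the
compression of $S^F_{BB}+\Diag(t_iI)$ to $\bigoplus_{i\in B}\calV_i$. Adjoining the missing
direction $x_i$, for $i\in B_1$, multiplies this determinant by at least $t_i$, again because
of the second component. Therefore
\[
J(z)\le J(z')\,\det\big(S^F_{BB}+\Diag(t_iI)\big)\prod_{i\in B_1}t_i^{-1}.
\]

Finally, relative to the $\nu_i$-measure of $\{1\le\sigma_i\le2\}$, the open unit ball has
measure $1/d_i\le1$, and $\{\sigma_i\in I_i\}$ has measure $|I_i|$. Integrating over the
blocks in $B$, and then over the remaining blocks, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Uniqueness is part of Lemma \ref{le:density}. For a positive integer $\ell$ put
\[
\Lambda=\lceil2^{d+12}dC\ell^6\rceil,\qquad \eta=\frac{\delta}{26\Lambda},\qquad
\kappa=\frac C\Lambda .
\]
Choose the least $\ell$ with $2^\ell\ge(2n+(\ell+1)m+1)/\eta$. Then
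$\ell=O_d(\log(mC/\delta))$. To make the relevant blocks dilute, we divide the free blocks
into $\Lambda$ classes and multiply all multipliers by $\Lambda$.

\medskip
1) \emph{Classes and levels.}
Give each block a class in $\{1,\dots,\Lambda\}$, uniformly and independently of everything
else. Say that block $i$ has \emph{level} $k\in\{1,\dots,\ell\}$ if
$2^{-k}<\Lambda\bs_i\le2^{1-k}$. Lemma \ref{le:compare} with $F=B_0=\emptyset$, $B_1=\{i\}$
and $t_i=1$ gives
\begin{equation}\label{eq:tiny}
\Prob(0<\Lambda\bs_i\le2^{-\ell}\text{ for some }i)\le mC2^d2^{-\ell}/\Lambda\le\eta .
\end{equation}
Let $\calE=\{1,\dots,m\}\times\{0,\dots,\ell\}$. For a class $a$, let $F_a$ be the set of
free blocks whose class is not $a$, and let
\[
\calT_a=\{(i,0)\mid i\text{ is free and of class }a\}\ \cup\ \{(i,k)\mid i\text{ has level }k\}.
\]

\medskip
2) \emph{Each $\calT_a$ is dilute.}
Fix $a$, and condition on a value $F_a=F$ of positive probability. Put $t(0)=0$ and
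$t(k)=2^{-k}$ for $k\ge1$, and define
\[
A_{(i,k)}=\begin{pmatrix}Z_FQ^{1/2}E_i\\ \sqrt{t(k)}\,E_i\end{pmatrix}.
\]
For each $k$, the concatenation of these matrices over $i$ has squared norm at most $2$. So
\eqref{eq:frame} holds with $M=2n$ and $b=2(\ell+1)$. The choice of $\Lambda$ gives
$2^{d-1}\kappa b\le\mu$.

We now verify \eqref{eq:dilute}. Let $R,B^*\subseteq\calE$ be disjoint. We may assume that
the blocks occurring in $R\cup B^*$ are distinct and lie outside $F$, since otherwise the
left side is zero. Let $B$ be the set of blocks occurring in $B^*$. For $(i,k)\in B^*$ put
$t_i=t(k)$, and place $i$ in $B_0$ if $k=0$ and in $B_1$ otherwise. For $i\in B_1$ let
$I_i=(t_i/\Lambda,2t_i/\Lambda]$. Then
\[
\Gamma_{B^*}=S^F_{BB}+\Diag(t_iI),\qquad |I_i|/t_i=1/\Lambda .
\]
Fix the classes of the blocks outside $B$. Let $\Omega$ be the event that these blocks
contribute exactly $F$ to $F_a$ and exactly $R$ to $\calT_a$. The event
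$\{F_a=F,\ \calT_a=R\cup B^*\}$ is the event on the left in Lemma \ref{le:compare},
intersected with the event that all blocks of $B_0$ have class $a$. The latter is independent
of the former and has probability $\Lambda^{-|B_0|}$. The event on the right in Lemma
\ref{le:compare} implies $F_a=F$ and $\calT_a=R$, because a block with $\bs_i\ge1$ is not
free and has no level. Averaging over the classes outside $B$, we obtain
\[
\Prob(F_a=F,\ \calT_a=R\cup B^*)\le\kappa^{|B^*|}\det\Gamma_{B^*}\cdot\Prob(F_a=F,\ \calT_a=R).
\]
Thus Proposition \ref{pr:dilute} applies conditionally on $F_a$. It provides variables
$h^a_{(i,k)}$ with expectation at most $d2^d\kappa$.

\medskip
3) \emph{Summation over the classes.}
With probability at least $1-25\eta\Lambda-\eta\ge1-\delta$, the conclusion of Proposition
\ref{pr:dilute} holds for every class and the event in \eqref{eq:tiny} does not occur. Assume
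this, and let $w\in\R^n$. Put
\[
D=w^TQw+\sum_i\Lambda\bs_i\|w_i\|^2\le\Lambda\,w^TG(\bs)w .
\]
Write $w=w'+w''$, where $w''$ consists of the blocks with $\Lambda\bs_i>1$. Then
$\|w''\|^2\le\sum_i\Lambda\bs_i\|w_i''\|^2\le D$. Since
$\|Q^{1/2}w'\|^2\le2w^TQw+2\|w''\|^2$, it follows that
\[
\|Q^{1/2}w'\|^2+\sum_i\Lambda\bs_i\|w_i'\|^2\le2D .
\]
For every $a$, the blocks with $\Lambda\bs_i\le1$ are exactly those in $F_a$ and those
occurring in $\calT_a$. The projector $Z_{F_a}$ annihilates the contribution of the first
kind. Hence
\[
\Big\|\sum_{(i,k)\in\calT_a}A_{(i,k)}w_i\Big\|^2
=\|Z_{F_a}Q^{1/2}w'\|^2+\sum_{(i,k)\in\calT_a}t(k)\|w_i\|^2\le2D ,
\]
and \eqref{eq:dilutebound} gives $\sum_{(i,k)\in\calT_a}\|w_i\|^2/h^a_{(i,k)}\le4\ell D$.

Put $\hat h_i=1+\sum_{a,k}h^a_{(i,k)}$. Every block with $\Lambda\bs_i\le1$ occurs in at
least one $\calT_a$, so
\[
\sum_i\frac{\|w_i\|^2}{\hat h_i}\le(4\ell\Lambda+1)D\le5\ell\Lambda^2\,w^TG(\bs)w .
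\]
This is \eqref{eq:main} with $\gamma_i=5\ell\Lambda^2\hat h_i$. Moreover,
\[
\E\gamma_i\le5\ell\Lambda^2\big(1+(\ell+1)d2^dC\big)\le\Lambda^3 ,
\]
so we may take $K=\Lambda^3$.
\end{proof}

Letting $\delta\to0$, we see that almost surely $G(\bs)\succ0$ and $\bx=G(\bs)^{-1}p$. On the
event \eqref{eq:main}, the identity \eqref{eq:identity} gives the global estimate
\begin{equation}\label{eq:growth}
P_\alpha(x)-P_\alpha(\bx)\ge\sum_i\frac{\|x_i-\bx_i\|^2}{\gamma_i}\qquad\text{for all }x\in\calX .
\end{equation}

\section{Primal-dual algorithm}\label{se:alg}

The algorithm is greedy block coordinate descent with the Gauss--Southwell-q rule, in which
the predicted decrease is divided by the cost of the step. That greedy selection benefits
from growth measured in the $1$-norm is an idea of Nutini et al.\ \cite{Nutini}, extended to
boxes in \cite{KKSJ}. We give the short argument needed for \eqref{eq:growth}.

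For $x\in\calX$ let $g=Qx-p$, and define
\begin{equation}\label{eq:Delta}
\Delta_i=\max_{\|y\|\le1}\big\{-2g_i^T(y-x_i)-\|y-x_i\|^2\big\},\qquad
\Delta=\max_i\frac{\Delta_i}{c_i}.
\end{equation}
The first maximum is attained at the projection $y_i$ of $x_i-g_i$ onto the unit ball.

\begin{algorithm}\leavevmode
\begin{itemize}
\item[] \emph{Input:} $Q$, $p$ and a tolerance $\ve\in(0,1]$.
\item[] \emph{Initialization:} set $\tau=(\ve/(6N))^2$ and $x_i=p_i/\|p_i\|$ (zero if
$p_i=0$); compute $g$ and all $\Delta_i$.
\item[] {\bf While} $\Delta>\tau$ {\bf do}
\begin{itemize}
\item[] choose $i$ with $\Delta_i/c_i=\Delta$, and replace $x_i$ by $y_i$;
\item[] update $g_j$ and $\Delta_j$ for $j=i$ and for all $j$ with $Q_{ji}\ne0$;
\end{itemize}
\item[] {\bf End while}
\item[] \emph{Output:} $x$ and the multipliers $\sigma_i=\|g_i\|$.
\end{itemize}
\end{algorithm}

The ratios $\Delta_j/c_j$ are kept in a heap. A step on block $i$ then takes
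$O_d(c_i\log m)$ operations on real numbers, including comparisons and square roots. The
storage is $O(n)$ numbers beyond the data. The algorithm uses no factorization and no
knowledge of $\alpha$ or the $\gamma_i$.

\begin{theorem}[\textbf{Nearly Linear Smoothed Time}]\label{th:time}
Let $0\preceq Q\preceq I$. For every $p$, the algorithm stops with $x\in\calX$ and
$\sigma\ge0$ such that $P_\alpha(x)-P^d_\alpha(\sigma)\le\ve$.
\begin{itemize}
\item[(a)] If $p$ is $C$-regular, the expected number of operations is
$O_d\big(C^3N\log^{20}(mC/\ve)\big)$. For the perturbation in Lemma \ref{le:noise}(a) and
any $f$, it is
\[
O_d\Big(N\,\alpha^{-6d-18}\log^{20}\frac{m}{\alpha\ve}\Big).
\]
\item[(b)] If $p$ is Gaussian with any mean $f$ and covariance $\alpha^2I$, $0<\alpha\le1$,
then with probability at least $1-\delta$ the number of operations is at most
\[
\frac N\delta\,\exp\Big(O_d\big(\alpha^{-1}\sqrt{\log(m/\delta)}\big)\Big)\log\frac2\ve .
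\]
In particular, if $\alpha\sqrt{\log m}\to\infty$, it is $Nm^{o(1)}\log(2/\ve)$ with
probability $1-o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x+w\in\calX$ and $s\in(0,1]$. Taking $y=x_i+sw_i$ in \eqref{eq:Delta} gives
$-2g_i^Tw_i\le\Delta_i/s+s\|w_i\|^2$. Minimizing over $s$, we find
\begin{equation}\label{eq:step}
-2g_i^Tw_i\le2\Delta_i+2\sqrt{\Delta_i}\,\|w_i\|\le2c_i\Delta+2\sqrt{c_i\Delta}\,\|w_i\| .
\end{equation}

\emph{The certificate.}
Let $\sigma_i=\|g_i\|$. For any $y\in\R^n$, convexity gives
\begin{align*}
P_\alpha(y)+\sum_i\sigma_i(\|y_i\|^2-1)
&\ge P_\alpha(x)+\sum_i\big(2g_i^T(y_i-x_i)+\sigma_i\|y_i\|^2-\sigma_i\big)\\
&\ge P_\alpha(x)-2\sum_i(\|g_i\|+g_i^Tx_i).
\end{align*}
At termination, \eqref{eq:step} with $x_i+w_i=-g_i/\|g_i\|$ shows that
$2(\|g_i\|+g_i^Tx_i)\le6c_i\sqrt\tau$; for $g_i=0$ this is trivial. Hence
$P_\alpha(x)-P^d_\alpha(\sigma)\le6N\sqrt\tau=\ve$.

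\emph{A bound for every $p$.}
Let $\varphi=P_\alpha(x)-P_\alpha(\bx)$, and let $T$ be the sum of the costs $c_i$ over all
steps. Initially $\varphi\le m$, because the starting point minimizes the linear term and
$0\le x^TQx\le m$ on $\calX$. Since $Q_{ii}\preceq I$, a step on block $i$ decreases
$\varphi$ by at least $\Delta_i=c_i\Delta>c_i\tau$. Thus the algorithm stops, and
$T\le m/\tau$.

\emph{A bound on the event \eqref{eq:main}.}
Put $W=\sum_ic_i\gamma_i\ge N$ and $w=\bx-x$. By convexity, \eqref{eq:step}, the
Cauchy--Schwarz inequality and \eqref{eq:growth},
\[
\varphi\le-2g^Tw\le2N\Delta+2\sqrt{\Delta W\varphi}\le4W\Delta+\varphi/2 .
\]
So $\Delta\ge\varphi/(8W)$, and a step on block $i$ multiplies $\varphi$ by at most
$\exp(-c_i/(8W))$. Before the last step we still have $\varphi>\tau$. Therefore
\begin{equation}\label{eq:T}
T\le8W\ln(m/\tau)+N .
\end{equation}

The number of operations is $O_d((N+T)\log m)$, and $N\le m(m+1)$. For (a), apply Theorem
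\ref{th:main} with $\delta=\tau/m$. The exceptional event contributes at most $1$ to $\E T$,
and $\E W\le KN$. So $\E T\le8KN\ln(m/\tau)+N+1$, as required.

For (b), use Lemma \ref{le:noise}(b) to couple $p$ with a $C$-regular vector that differs
from it with probability at most $\delta/3$. Apply Theorem \ref{th:main} to that vector with
failure probability $\delta/3$. By Markov's inequality, $W\le3KN/\delta$ except with
probability $\delta/3$. Now use \eqref{eq:T}. Since $\alpha\le1$, the powers of $\log m$ and
of $\log(mC/\delta)$ are absorbed by the exponential. The last claim follows with
$\delta=1/\log m$.
\end{proof}

\section{Examples}\label{se:ex}

In all three examples $d=1$ and $f=0$.

\medskip\noindent
{\bf Example 1 (the smallest eigenvalue is not enough).}
Let $Q=0$, and let $p$ be either perturbation from Lemma \ref{le:noise}. Then
$G(\bs)=\Diag(|p_i|)$, whose smallest eigenvalue is typically of order $\alpha/m$. So
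\eqref{eq:main} cannot hold with a common polylogarithmic value of the $\gamma_i$. Also
$\E|p_i|^{-1}=\infty$, so Theorem \ref{th:main} needs an exceptional event.

\medskip\noindent
{\bf Example 2 (the Gaussian threshold).}
Let $A$ be the adjacency matrix of a cubic expander on $m$ vertices, and let $Q=(I-A/3)/2$.
The kernel of $Q$ is spanned by the all-ones vector $\mathbf 1$, and the other eigenvalues are
at least a constant $\lambda>0$. Let $p$ be Gaussian with covariance $\alpha^2I$,
$\alpha\le1$. Put $s=Q^\dagger p$ and $\beta=\mathbf 1^Tp/m$. Up to a constant,
\[
P_\alpha(x)=(x-s)^TQ(x-s)-2\beta\,\mathbf 1^Tx .
\]
Let $y$ be the projection of $s$ onto $[-\frac12,\frac12]^m$. By \eqref{eq:identity},
\[
\tfrac34\sum_i\bs_i\le P_\alpha(y)-P_\alpha(\bx)\le\|y-s\|^2+4m|\beta| .
\]
Each $s_i$ is a centered Gaussian variable with variance at most $\alpha^2/\lambda^2$. Hence
the expectation of the right side is at most
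$m\big(\lambda^{-2}\exp(-\lambda^2/(8\alpha^2))+4m^{-1/2}\big)$. If \eqref{eq:main} holds,
testing it on $\mathbf 1$ gives $\sum_i\bs_i\ge\sum_i\gamma_i^{-1}\ge m^2/\sum_i\gamma_i$. By
Markov's inequality, with probability at least $3/4$, all positive weights that satisfy
\eqref{eq:main} obey
\[
\frac1m\sum_i\gamma_i\ge c\,\min\Big\{\exp\frac{\lambda^2}{8\alpha^2},\ \sqrt m\Big\},
\]
where $c>0$ depends only on $\lambda$. Together with Theorem \ref{th:main} and Lemma
\ref{le:noise}(b), this shows that Gaussian noise yields weights of average size $m^{o(1)}$
for all instances if and only if $\alpha\sqrt{\log m}\to\infty$. This is a statement about
the bound \eqref{eq:main}, and not a lower bound for algorithms.

\medskip\noindent
{\bf Example 3 (convexity is needed).}
Let $A$ be the adjacency matrix of any cubic graph, and let $Q=A/3$, which is indefinite. The
function $P$ is affine in each variable, so its minimum is attained at a vertex of the box.
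It equals $m-\frac43k$, where $k$ is the size of a maximum cut. Either perturbation from
Lemma \ref{le:noise} changes the minimum by at most $2\sum_i|p_i|$, which has expectation
$O(\alpha m)$. Maximum cut on cubic graphs is NP-hard to approximate within some constant
factor \cite{AK00}. So, for a small fixed $\alpha$, no algorithm solves the perturbed problem
for indefinite $Q$ in expected polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Concluding remarks}\label{se:concl}

For convex problems, the perturbation of the linear term that removes the hard case for one
sphere also works for arbitrarily many. It does not make the dual matrix well conditioned.
Instead, it bounds that matrix below by a diagonal matrix whose entries are rarely small.
This is enough for greedy coordinate descent to reach high accuracy, with a dual certificate,
in nearly linear time.

The exponents and constants have not been optimized, and we make no claim about practical
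running times. Two questions remain open. One is whether another algorithm has nearly linear
cost with polynomial dependence on $1/\alpha$ under Gaussian noise; by Example 2, this cannot
follow from \eqref{eq:main}. The other is whether a similar result holds when the equilibrium
equations are imposed exactly instead of being penalized.

\begin{thebibliography}{99}\small

\bibitem{AK00} P. Alimonti and V. Kann, \emph{Some APX-completeness results for cubic
graphs}, Theoret. Comput. Sci. 237 (2000), pp. 123--134.

\bibitem{AS24} I. Anagnostides and T. Sandholm, \emph{Convergence of $\log(1/\epsilon)$ for
gradient-based algorithms in zero-sum games without the condition number: a smoothed
analysis}, arXiv:2410.21636, 2024.

\bibitem{BDL} J. Bolte, A. Daniilidis and A.S. Lewis, \emph{Generic optimality conditions for
semialgebraic convex programs}, Math. Oper. Res. 36 (2011), pp. 55--70.

\bibitem{BT87} J. Bourgain and L. Tzafriri, \emph{Invertibility of ``large'' submatrices with
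applications to the geometry of Banach spaces and harmonic analysis}, Israel J. Math. 57
(1987), pp. 137--224.

\bibitem{CD18} Y. Carmon and J.C. Duchi, \emph{Analysis of Krylov subspace solutions of
regularized nonconvex quadratic problems}, in Proc. NeurIPS, 2018.

\bibitem{ChenGao} Y. Chen and D.Y. Gao, \emph{Global solutions to large-scale spherical
constrained quadratic minimization via canonical dual approach}, arXiv:1308.4450, 2013.

\bibitem{CC26} D. Cortild and C. Cartis, \emph{From worst-case to smoothed complexity in
continuous optimization}, arXiv:2611.14282, 2026.

\bibitem{DR10} A. Deshpande and L. Rademacher, \emph{Efficient volume sampling for row/column
subset selection}, in Proc. FOCS, 2010; arXiv:1004.4057.

\bibitem{DST} J. Dunagan, D.A. Spielman and S.-H. Teng, \emph{Smoothed analysis of condition
numbers and complexity implications for linear programming}, Math. Program. 126 (2011),
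pp. 315--350.

\bibitem{EG92} L.C. Evans and R.F. Gariepy, \emph{Measure Theory and Fine Properties of
Functions}, CRC Press, 1992.

\bibitem{Gao88} D.Y. Gao, \emph{Panpenalty finite element programming for plastic limit
analysis}, Comput. \& Structures 28 (1988), pp. 749--755.

\bibitem{GBV17} G. Gautier, R. Bardenet and M. Valko, \emph{Zonotope hit-and-run for
efficient sampling from projection DPPs}, in Proc. ICML, 2017.

\bibitem{GK97} H.-O. Georgii and T. K\"uneth, \emph{Stochastic comparison of point random
fields}, J. Appl. Probab. 34 (1997), pp. 868--881.

\bibitem{KKSJ} S.P. Karimireddy, A. Koloskova, S.U. Stich and M. Jaggi, \emph{Efficient
greedy coordinate descent for composite problems}, in Proc. AISTATS, 2019; arXiv:1810.06999.

\bibitem{LT92} Z.-Q. Luo and P. Tseng, \emph{On the convergence of the coordinate descent
method for convex differentiable minimization}, J. Optim. Theory Appl. 72 (1992), pp. 7--35.

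\bibitem{MT16} G. Menon and T. Trogdon, \emph{Smoothed analysis for the conjugate gradient
algorithm}, arXiv:1605.06438, 2016.

\bibitem{MS83} J.J. Mor\'e and D.C. Sorensen, \emph{Computing a trust region step}, SIAM J.
Sci. Statist. Comput. 4 (1983), pp. 553--572.

\bibitem{Nutini} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke,
\emph{Coordinate descent converges faster with the Gauss--Southwell rule than random
selection}, in Proc. ICML, 2015.

\bibitem{Rob92} S.M. Robinson, \emph{Normal maps induced by linear transformations}, Math.
Oper. Res. 17 (1992), pp. 691--714.

\bibitem{ST03} D.A. Spielman and S.-H. Teng, \emph{Smoothed analysis of interior-point
algorithms: termination}, arXiv:cs/0301019, 2003.

\bibitem{ST04} D.A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the
simplex algorithm usually takes polynomial time}, J. ACM 51 (2004), pp. 385--463.

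\bibitem{Tropp08} J.A. Tropp, \emph{On the conditioning of random subdictionaries}, Appl.
Comput. Harmon. Anal. 25 (2008), pp. 1--24.

\bibitem{Tropp12} J.A. Tropp, \emph{User-friendly tail bounds for sums of random matrices},
Found. Comput. Math. 12 (2012), pp. 389--434.

\bibitem{Xiong} Z. Xiong, \emph{High-probability polynomial-time complexity of restarted PDHG
for linear programming}, arXiv:2501.00728, 2025.

\end{thebibliography}
\end{document}
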